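# Four Potentials and No More: When ElementaryNet Stays Non-Strategic Under an Arbitrary Output Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

ElementaryNet is a neural network for non-strategic ("level-0") play in normal-form games. It scores outcomes with a few linear potentials, processes each matrix of scores separately, and averages the results with fixed weights. The proof that it is non-strategic depends on this average. We ask what happens when the average is replaced by an arbitrary function, such as a learned gate. We prove that any five potentials, and almost any four, then permit exact quantal best response to a dominance-responsive opponent, on all games of all sizes. Almost any three do not. Among sets of potentials that include the agent's own payoff, we determine exactly which remain non-strategic. ElementaryNet's four fixed potentials (own payoff, opponent's payoff, welfare, and unfairness) form one of the exceptional sets: they may be combined in any way at all, and no fifth potential can be added.

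## 1 Introduction

Iterative models of human play, such as cognitive hierarchy (Camerer, Ho, and Chong 2004), build strategic reasoning on top of a non-strategic level-0 behavior. Richer level-0 models predict better (Hartford, Wright, and Leyton-Brown 2016; Wright and Leyton-Brown 2019). However, a level-0 model that can imitate strategic reasoning makes the fitted levels meaningless. It therefore matters how rich a provably non-strategic model can be.

The best available guarantee is due to Wright and Leyton-Brown (2020). An *elementary* model reduces each outcome to one number, its potential, before doing anything else. Convex combinations of elementary models are *weakly non-strategic*: none is a quantal best response to an opponent who favors dominant actions. D'Eon, Murad, Leyton-Brown, and Wright (2025) turned this theorem into ElementaryNet, which feeds linear potentials to permutation-equivariant networks and averages their outputs.

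The fixed average has a price. Such a model either ignores the opponent's payoffs or, in some games, plays a badly dominated action with probability bounded away from zero (d'Eon et al. 2025, Appendix C). It cannot describe someone who cares about fairness until fairness becomes expensive. The obvious repair is to let another network combine the modules, but the existing guarantee then no longer applies. Can separate non-strategic modules be wired together into a strategic agent? If so, how many are needed?

Without some restriction on the modules, two potentials would give away the entire game. ElementaryNet already has a restriction, which it inherited for the sake of efficient learning: its modules ignore the order of the opponent's actions. We show that this symmetry can take the place of the convex combination, up to a sharp limit. Call a set of potentials *safe* if every way of combining such modules is weakly non-strategic. Write $x$ and $y$ for the agent's and the opponent's payoffs. Up to scale, a linear potential is either $x$, or $y+tx$ for some *slope* $t$. Table 1 summarizes our results.

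| Potentials | Including $x$ | Not including $x$ |
|---|---|---|
| at most 2 | safe | safe |
| 3 | safe | safe, except possibly for slopes $\{0,s,s'\}$ with $ss'>0$ |
| 4 | safe iff the slopes are an arithmetic progression with nonzero endpoints | unsafe, except possibly when the cross-ratio is algebraic |
| at least 5 | unsafe | unsafe |

*Table 1: Safe sets of potentials. The two families left open have measure zero.*

Section 3 proves the negative results. A constant number of potentials is strategic on games of every size, although no constant number determines the game. Section 4 proves the positive results. In particular, ElementaryNet's four fixed potentials are safe, which yields a non-strategic architecture that does not pay the price described above. Section 5 examines how much each verdict means, and gives a weaker guarantee that holds for every finite set of potentials.

Our methods draw on discrete tomography, which asks when a finite point set is determined by its projections (Rényi 1952; Bianchi and Longinetti 1990). No fixed number of projections suffices (Matoušek, Přívětivý, and Škovroň 2008; for higher dimensions see Dym et al. 2025 and Lester and Sørensen 2026). We borrow that field's standard ambiguous configurations, the alternating vertices of regular polygons and of cubes. Cross-ratios of four directions also govern the reconstruction of convex sets (Gardner and McMullen 1980; Gardner and Gritzmann 1997). Our problem differs because a strategic model need not reconstruct the game. It needs only one behavior that is a quantal best response in all the games it confuses.

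## 2 Preliminaries

An $n\times m$ game $G=(U,V)$ consists of real payoff matrices for the row player and the column player. We model the row player. We write $U_k,V_k$ for the $k$th columns and $\bar u,\bar v$ for the average columns. Subtracting these averages from every column gives the centered matrices $\tilde U,\tilde V$. A *belief* is a distribution $b$ over columns. It has *mode* $j$ if $b_j>b_k$ for all $k\ne j$. A *behavioral model* assigns to every game a distribution over one player's actions.

### 2.1 Non-Strategic Behavioral Models

We use the definitions of Wright and Leyton-Brown in the form given by d'Eon et al. (2025).

**Definition 2.1.** Column $j$ is *$\zeta$-dominant* if $V_{ij}>V_{ik}+\zeta$ for all $i$ and all $k\neq j$, and *dominant* if this holds with $\zeta=0$. A model $G\mapsto b^G$ of the column player is *dominance responsive* if, for some $\zeta>0$, the belief $b^G$ has mode $j$ whenever $j$ is $\zeta$-dominant.

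**Definition 2.2.** A model $f$ is *weakly non-strategic* if there are no precision $\lambda>0$ and dominance-responsive $G\mapsto b^G$ such that, in every game, $f(G)$ is the quantal best response $\operatorname{softmax}(\lambda Ub^G)$.

### 2.2 ElementaryNet and Fusion Models

A *potential* is a nonzero linear form $\varphi(x,y)$. Applying it entrywise gives the matrix $\varphi(G)$. We identify proportional potentials, so each is either the *own* potential $x$, or $y+tx$ for a unique slope $t$. Throughout, $\Theta=\{\varphi_1,\dots,\varphi_P\}$ is a set of distinct potentials.

ElementaryNet computes $\sum_p w_p\,h^p(\varphi_p(G))$ with fixed convex weights. Its response functions $h^p$ are permutation equivariant and sum over columns before their output, so they are invariant under reordering columns. Its *fixed-potential* version uses $x$, $y$, $x+y$, and $x-y$, that is, the own potential and the slopes $\{-1,0,1\}$.

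**Definition 2.3.** A *fusion model* on $\Theta$ is a behavioral model
$$f(G)=\rho\big(h^1(\varphi_1(G)),\dots,h^P(\varphi_P(G))\big),$$
where each $h^p$ is invariant under column permutations, with values in any set, and $\rho$ is arbitrary. The set $\Theta$ is *safe* if every fusion model on it is weakly non-strategic, and *unsafe* otherwise.

Gates, products of experts, and networks that read the modules' logits are all fusion models. Wright and Leyton-Brown (2020) also discuss aggregations of elementary models, for a different definition of strategic behavior and under a "no smuggling" restriction. We place no restriction on $\rho$.

Two games of the same size are *indistinguishable* if, for each $p$, the matrices $\varphi_p(G)$ and $\varphi_p(G')$ have the same multiset of columns. The permutation that matches them may depend on $p$. Since $h^p$ may output this multiset, the fusion models are exactly the models that are constant on indistinguishability classes. We call any quantity that is constant on classes an *invariant*. When $P\ge2$, two potential matrices determine the game, so every class is finite.

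**Lemma 2.4.** *If $P>d$, then $\sum_k(\alpha U_k+\beta V_k)^{\otimes d}$ is an invariant for all real $\alpha,\beta$. The same holds for $\tilde U,\tilde V$.*

*Proof.* Each entry is a binary form of degree $d$ in $(\alpha,\beta)$. Its values at $P$ pairwise non-proportional points are invariants, and they determine it. The case $d=1$ shows that $\bar u$ and $\bar v$ are invariants, so centering preserves indistinguishability. ∎

## 3 Five Potentials are Strategic

We first show that an unrestricted output layer can be strategic, even with few potentials.

**Theorem 3.1.** *The set $\Theta$ is unsafe if*

*(a) $P\geq5$; or*

*(b) $\Theta$ consists of the own potential and three slopes, and these are not an arithmetic progression with nonzero endpoints.*

Within each class, we must choose beliefs that favor each game's dominant column and give the same expected payoffs. We show that this can fail only because of pairs of columns whose probabilities the row player's behavior directly compares. We then show that the potentials determine enough about such pairs.

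### 3.1 Isolated Pairs

**Definition 3.2.** A vector $c\in\mathbb R^n$ *isolates* the ordered pair $(j,k)$ of distinct columns of $U$ if $\tilde U^{T}c=e_j-e_k$.

**Lemma 3.3.** *Let $U^{(1)},\dots,U^{(r)}$ be $n\times m$ matrices that agree on $\sum_k\tilde U_k^{\otimes2}$ and $\sum_k\tilde U_k^{\otimes3}$, and let $j_1,\dots,j_r$ be columns. At least one of the following holds.*

1. *There are $\beta^1,\dots,\beta^r\in\mathbb R^m$ such that $\beta^i$ has a strict maximum at $j_i$ and the vectors $\tilde U^{(i)}\beta^i$ are all equal.*
2. *Zero is a nonempty positive combination of vectors, each of which isolates a pair $(j_i,k)$ of some $U^{(i)}$.*

*Proof.* The matrix $\Sigma=\tilde U\tilde U^T$ is the same for every $i$, and so is the column space $E$ of $\tilde U$. Let $C_i$ be the image under $\tilde U^{(i)}$ of the set of vectors with a strict maximum at $j_i$. Each $C_i$ is an open convex cone in $E$.

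Suppose that the first alternative fails. Then $C_1\times\dots\times C_r$ misses the diagonal of $E^r$. By separation, there are $c_1,\dots,c_r\in E$, not all zero, such that $\sum_ic_i=0$ and $c_i$ is nonnegative on the closure of $C_i$.

Fix $i$ and drop it from the notation. Put $\ell=\tilde U^Tc$, so that $\sum_k\ell_k=0$. For $k\neq j$, the vector $-e_k$ is a limit of vectors with a strict maximum at $j$. Hence $\ell_k\le0$.

Let $\Pi=\tilde U^T\Sigma^{+}\tilde U$ be the orthogonal projection onto the row space of $\tilde U$, and define
$$s=\sum_k\Pi_{kk}\tilde U_k=\sum_k\big(\tilde U_k^T\Sigma^+\tilde U_k\big)\tilde U_k .$$
This vector depends only on second and third moments, so it is the same for every $i$. Put $q_k=(I-\Pi)e_k$. Then $\|q_k\|^2=1-\Pi_{kk}$ and $\sum_k\ell_kq_k=0$. Therefore
$$c^Ts=-\sum_k\ell_k\|q_k\|^2=-\sum_k\ell_k\|q_k-q_j\|^2=\sum_{k\ne j}|\ell_k|\,\|q_k-q_j\|^2\ \ge\ 0 .$$

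Since $\sum_ic_i^Ts=0$, equality holds for every $i$. Thus $q_k=q_j$ whenever $\ell_k<0$, which says that $e_j-e_k$ lies in the row space. So some $c_{jk}\in E$ isolates $(j,k)$. We have $\ell=\sum_{k\neq j}|\ell_k|(e_j-e_k)$, and $\tilde U^T$ is injective on $E$, so $c=\sum_{k:\ell_k<0}|\ell_k|\,c_{jk}$. Summing over $i$ gives the second alternative. ∎

Up to normalization, $s$ is the skewness vector of Móri, Rohatgi, and Székely (1993).

**Lemma 3.4.** *Let $G$ and $G'$ be indistinguishable, and let $c$ isolate $(j,k)$ in $U$. Put $y=\tilde V^Tc$ and $y'=\tilde V'^Tc$.*

*(a) If $P\ge5$, then $c$ isolates a pair $(j',k')$ in $U'$. Moreover, $(U_j,V_j)=(U'_{j'},V'_{j'})$ and $(U_k,V_k)=(U'_{k'},V'_{k'})$.*

*(b) Suppose that $\Theta$ consists of the own potential and a set $T$ of three slopes, and that $U'=U$. Then $y_j=y'_j$ and $y_k=y'_k$. Moreover, either $(V_j,V_k)=(V'_j,V'_k)$, or $T$ is symmetric about $(y_k-y_j)/2$.*

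*Proof.* We may assume that both games are centered. Let $\ell=e_j-e_k$.

(a) By Lemma 2.4, the first four power sums of $\ell'=U'^Tc$ are $0,2,0,2$. Suppose that some entry of $\ell'$ exceeds $1$ in absolute value. The squares of the others then sum to less than $1$, so their cubes cannot cancel its cube, a contradiction. Thus all entries lie in $[-1,1]$. Since the second and fourth power sums agree, all entries lie in $\{0,\pm1\}$. It follows that $\ell'=e_{j'}-e_{k'}$.

For $d=2,3$, Lemma 2.4 shows that the polynomial $\sum_l(y_l+t\ell_l)^d(V_l+tU_l)$ is the same for both games. Its coefficient of $t^{d+1}$ is $U_j+(-1)^dU_k$, so $U_j$ and $U_k$ are determined. Its coefficient of $t^d$ is
$$V_j+(-1)^dV_k+d\big(y_jU_j-(-1)^dy_kU_k\big).$$
The inner product of this vector with $c$ is $(d+1)(y_j+(-1)^dy_k)$. This determines $y_j$ and $y_k$, and the displayed coefficients then determine $V_j$ and $V_k$.

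(b) For $d=2,3$, the polynomial $\sum_l(y_l+t\ell_l)^d$ is the same for both games. Its coefficients of $t^{d-1}$ give $y_j-y_k$ and $y_j+y_k$, which proves the first claim.

For each real $\sigma$ and each $t\in T$, the vector
$$\sum_l\mathbf 1[y_l+t\ell_l=\sigma]\,(V_l+tU_l)$$
depends only on the multiset of columns of $V+tU$, so it is the same for both games. The terms with $l\ne j,k$ are affine in $t$. Subtracting, we find that
$$F_\sigma(t)=(V_j-V_j')\,\mathbf 1[t=\sigma-y_j]+(V_k-V_k')\,\mathbf 1[t=y_k-\sigma]$$
agrees on $T$ with an affine function. Hence it cannot be nonzero at exactly one of the three points of $T$.

Suppose that $V_j\neq V'_j$. For any $t_0\in T$, taking $\sigma=y_j+t_0$ shows that $y_k-y_j-t_0\in T$. If instead $V_k\ne V_k'$, taking $\sigma=y_k-t_0$ shows the same. ∎

### 3.2 Constructing the Strategic Model

*Proof of Theorem 3.1.* Fix a class. In case (b), reorder the columns of its games so that they all have the same matrix $U$. Apply Lemma 3.3 to the games that have a dominant column, taking $j_i$ to be that column. We claim that the second alternative is impossible.

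First suppose that $P\geq5$, or that we are in case (b) and the slopes are not an arithmetic progression. Fix a game $(U^0,V^0)$ in the class, and let $v\in\mathbb R^m$ be the first row of $V^0$. Let $c$ isolate $(j,k)$ in a game $(U,V)$ of the class in which $j$ is dominant. By Lemma 3.4,
$$c^T\tilde U^0v=V_{1j}-V_{1k}>0 .$$
No positive combination of such vectors $c$ can vanish.

The remaining slopes have the form $\{0,d,2d\}$ with $d\neq0$. The second alternative would give a vanishing positive combination of vectors $e_j-e_k$. The second member of one pair must then be the first member of another. So there are an isolated pair $(j,k)$ and games $G,G'$ in the class, with $j$ dominant in $G$ and $k$ dominant in $G'$. In particular $(V_j,V_k)\ne(V_j',V_k')$, and Lemma 3.4(b) gives $y_k-y_j=2d$. However, $0$ is a slope, so $V$ and $V'$ have the same multiset of columns. Their dominant columns are therefore equal. Hence $y_j=y_k'=y_k$, a contradiction.

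The first alternative thus supplies a common vector $w=\tilde U\beta^G$ for the games with a dominant column. (Take $w=0$ if there are none.) All games in the class have the same column space $E$, so the others also admit some $\beta^G$ with $\tilde U\beta^G=w$. Shift each $\beta^G$ to sum to zero. Since the class is finite, a single $\varepsilon>0$ makes every
$$b^G=\tfrac1m\mathbf 1+\varepsilon\beta^G$$
a belief. Doing this in every class defines a dominance-responsive model. The vector $Ub^G=\bar u+\varepsilon w$ is an invariant, so $\operatorname{softmax}(Ub^G)$ is a fusion model. ∎

When the row player's expected payoffs reveal her belief, we obtain much more.

**Corollary 3.5.** *Let $P\ge5$. Any game in which $U$ has affinely independent columns is determined by its class, up to the order of its columns. On these games, a fusion model can agree with any column-invariant model, including quantal best response to maxmax.*

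*Proof.* For $m=1$, use the invariants $\bar u,\bar v$. Otherwise, the row space of $\tilde U$ is $\mathbf 1^\perp$, so every pair is isolated. Lemma 3.4(a) then shows that each of the $m$ distinct columns of $G$ occurs in every game of its class. ∎

### 3.3 Almost Any Four Potentials

After rescaling, any four potentials can be written as $\xi,\ \eta,\ \xi+\eta,\ \eta+\chi\xi$. The number $\chi$ is their *cross-ratio*. It is transcendental for almost every choice of potentials.

**Theorem 3.6.** *For four potentials with transcendental cross-ratio, $UV^T$ is an invariant, and the set is unsafe.*

*Proof.* Let $G,G'$ be indistinguishable, and put $X=\xi(G)$ and $Y=\eta(G)$. The derivation $d/d\chi$ of $\mathbb Q(\chi)$ extends to a derivation $\partial$ of the field generated by $\chi$ and the entries of $X,Y,X',Y'$ (Lang 2002, Chapter VIII, §5). We apply it entrywise.

The matrix $(\partial W)W^T$ is unchanged by permuting the columns of $W$. It is therefore the same for both games when $W$ is $X$, $Y$, $X+Y$, or $Y+\chi X$. The first three of these matrices have
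$$(\partial Y+\chi\,\partial X)(Y+\chi X)^T$$
as a linear combination, while the fourth equals
$$(\partial Y+\chi\,\partial X+X)(Y+\chi X)^T .$$
So their difference $X(Y+\chi X)^T$ is the same for both games. The same is true of $XX^T$ and $YY^T$, hence of $XY^T$, and hence of $UV^T$.

Now let $g=\tilde V^T\mathbf 1$ and
$$b^G=\frac1m\Big(\mathbf 1+\frac{g}{1+\|g\|_2}\Big).$$
This belief ranks the columns by their average payoff to the opponent, so it is dominance responsive. Both $\|g\|_2$ and $Ug=(UV^T-m\bar u\bar v^T)\mathbf 1$ are invariants. Therefore $\operatorname{softmax}(Ub^G)$ is a fusion model. ∎

This model is a recognizable level-2 reasoner: it responds to a noisy response to uniform play.

## 4 Non-Strategic Networks with Arbitrary Output Layers

In view of Section 3, a safe set of four potentials must be exceptional. The set that d'Eon et al. chose for its economic meaning is one of the exceptions.

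### 4.1 The Fixed Potentials

**Theorem 4.1.** *The set $\{x,\ y,\ x+y,\ x-y\}$ is safe.*

*Proof.* Let $G=(U,V)$ be the following game, and let $G'=(U,-V)$.

| | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Top | $(1,2)$ | $(2,-1)$ | $(-1,-2)$ | $(-2,1)$ |
| Bottom | $(-1,2)$ | $(2,1)$ | $(1,-2)$ | $(-2,-1)$ |

The matrices $V$ and $-V$ both have the columns $\pm(2,2)^T$ and $\pm(1,-1)^T$. The matrices $U+V$ and $U-V$ both have the columns $\pm(3,1)^T$ and $\pm(1,3)^T$. So the games are indistinguishable, and remain so when all payoffs are multiplied by $2\zeta$.

After this scaling, column 1 is $\zeta$-dominant in $G$, and column 3 is $\zeta$-dominant in $G'$. Against a belief $b$, Top earns $4\zeta(b_1-b_3)$ more than Bottom. Quantal best response to a dominance-responsive model therefore favors Top in $G$ and Bottom in $G'$. A fusion model cannot do both. ∎

This enlarges the class of networks known to be non-strategic. For example, $\operatorname{softmax}(\bar u+\tanh\bar v)$ is a fusion model on the fixed potentials. It reacts to the opponent's payoffs, and it plays a dominant row with probability tending to one as the margin of dominance grows. No convex combination of elementary models does both (d'Eon et al. 2025, Appendix C). The theorem also covers every game-dependent weighting of the maxmax, maxmin, minimax regret, welfare, and fairness heuristics.

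### 4.2 Other Safe Sets

To treat other potentials, we use a criterion that separates the opponent's incentives from the row player's. Call $V_{1k}$ the *height* of column $k$.

**Lemma 4.2.** *Let $G_1,\dots,G_r$ be indistinguishable games, where $G_i=(U^{(i)},V^{(i)})$ has a unique highest column $j_i$. Suppose that no beliefs $b^i$ with modes $j_i$ make all the vectors $U^{(i)}b^i$ equal. Then $\Theta$ is safe.*

*Proof.* Suppose that a fusion model is a quantal best response to a dominance-responsive model with threshold $\zeta$. Let $L$ be the matrix with rows $Me_1^T$ and $Me_1^T+e_a^T$ for $a=1,\dots,n$. The games $(LU^{(i)},LV^{(i)})$ are indistinguishable. For large $M$, column $j_i$ is $\zeta$-dominant in the $i$th of them, so its belief $b^i$ has mode $j_i$. The model's outputs agree, so the vectors $LU^{(i)}b^i$ agree up to additive constants. Subtracting the first coordinate from the others shows that the vectors $U^{(i)}b^i$ agree, a contradiction. ∎

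**Theorem 4.3.** *A set containing the own potential is safe if and only if its slopes lie in $\{s,\frac{s+s'}2,s'\}$ for some distinct nonzero $s,s'$.*

*Proof.* Subsets of safe sets are safe, so sufficiency needs to be checked only for the full progression. We do this in Appendix A by extending Theorem 4.1. Any two slopes lie in such a progression: add their midpoint if both are nonzero, and extend $\{0,s\}$ by $-s$. A set that violates the condition therefore has at least three slopes, and is unsafe by Theorem 3.1. ∎

In particular, up to rescaling the opponent's payoffs, the fixed potentials are the *only* safe set of four that contains both $x$ and $y$.

Learned potentials will rarely include $x$ exactly. Three of them are nevertheless almost always safe.

**Theorem 4.4.** *Every set of at most three potentials is safe, except possibly a set of slopes $\{0,s,s'\}$ with $ss'>0$.*

*Proof.* By Theorem 4.3 and its proof, any set with at most two slopes is safe. Two cases remain.

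**Case 1: the slopes are $s<0<s'$ and $0$.** Index rows and columns by $\mathbb Z_3$, with row $0$ first. Let $V=V'=I$, and
$$U_k=e_{k+1}/s'+e_{k-1}/s,\qquad U'_k=e_{k-1}/s'+e_{k+1}/s .$$
Then $V_k+sU_k=\mathbf 1+(s/s'-1)e_{k+1}$ and $V_k+sU'_k=\mathbf 1+(s/s'-1)e_{k-1}$. The slope $s'$ is symmetric, so the games are indistinguishable. Column $0$ is highest in both. If $b$ and $b'$ have mode $0$, then
$$(Ub)_1-(Ub)_2=\frac{b_0-b_1}{s'}+\frac{b_2-b_0}{s}>0,$$
$$(U'b')_1-(U'b')_2=\frac{b'_2-b'_0}{s'}+\frac{b'_0-b'_1}{s}<0 .$$
So Lemma 4.2 applies.

**Case 2: the slopes $t_1,t_2,t_3$ are nonzero.** We build two games in which the players' payoffs are rotated by different angles. We then add further games that force beliefs to respect the entire ordering of the heights.

*Step 1: rotating the payoffs.* Let $\omega=e^{2\pi i/3}$. Three distinct potentials can be scaled to sum to zero. We may therefore identify outcomes linearly with complex numbers $z$ so that the potentials become $\operatorname{Re}(\omega^pz)$ for $p=1,2,3$. Then $x=\operatorname{Re}(Az)$ and $y=\operatorname{Re}(Bz)$, where $A/B\notin\mathbb R$. The angles $\alpha=2\arg A$ and $\gamma=2\arg B$ thus differ modulo $2\pi$. Choose $m=3N$ so that their distance on the circle exceeds $2\pi/m$, and index columns by $\mathbb Z_m$.

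Suppose that $z,a\in\mathbb C^m$ satisfy $z_{k+N}=\omega z_k$ and $a_{k+N}=a_k$. Then
$$\operatorname{Re}\big(\omega^p(a_k+\bar z_k)\big)=\operatorname{Re}\big(\omega^p(a_{k+pN}+z_{k+pN})\big).$$
The permutation $k\mapsto k+pN$ does not depend on $z$ or $a$. So if each row of $G$ has the form $a+z$, and the corresponding row of $G'$ is $a+\bar z$, the games are indistinguishable.

Put $\phi_k=\phi_0+2\pi k/m$, and use the following rows.

- The first row has $a=0$ and $z_k=e^{i\phi_k}/B$. The heights are $\cos\phi_k$ in $G$ and $\cos(\phi_k-\gamma)$ in $G'$. Choose $\phi_0$ so that neither game has tied heights.
- The next two rows have $a=0$, with $z_k=e^{i\phi_k}/A$ and $z_k=-ie^{i\phi_k}/A$. The row player's payoffs are the cosine and sine of $\phi_k$ in $G$, and of $\phi_k-\alpha$ in $G'$.
- For each $k$, one row gives the row player the payoffs $e_k$ in $G$, and another gives her $e_k$ in $G'$. Such rows exist because, on each triple $\{l,l+N,l+2N\}$, the term $z$ can supply any payoffs with zero sum and the term $a$ any constant.

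*Step 2: hiding columns.* Fix a column $q$ of $G$ or $G'$, with height $h\in[-1,1]$. In each row, choose $o\in\mathbb R^2$ and $w_1,w_2,w_3\in\mathbb R$, and form the outcomes
$$o+\sum_p\epsilon_pw_p\,(1,-t_p),\qquad\epsilon\in\{\pm1\}^3 .$$
This defines eight columns. Call a column even if $\epsilon_1\epsilon_2\epsilon_3=1$, and odd otherwise. Flipping $\epsilon_p$ does not change the potential $y+t_px$. Hence replacing the four even columns by the four odd ones keeps a game in its class.

The functions $1,\epsilon_1,\epsilon_2,\epsilon_3$ form a basis on the even sign vectors, and each $t_p$ is nonzero. In each row we can therefore prescribe either player's payoffs on all four even columns, together with the other player's payoff on one of them. Make the column $\epsilon=(1,1,1)$ equal to $q$. Give the other three even columns, the *helpers* of $q$, height $-5$. Give the row player payoff $0$ at the helpers in every row but the first.

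We say that we *hide* $q$ when we replace it and its helpers by the odd columns. These are the reflections of the even columns through their mean, so their heights are $(h-5)/2$ or $-(h+15)/2$. Both are at most $-2$. In any row but the first, if the row player's payoff at $q$ is zero, then it is zero at all eight columns.

Append the helpers of all $2m$ columns to both $G$ and $G'$. For each original column $k$, form $G_k$ from $G$ by hiding all columns higher than $k$. Form $G'_k$ from $G'$ in the same way. These $2m$ games are indistinguishable, and they include $G$ and $G'$. Column $k$ is the unique highest column of $G_k$ and of $G'_k$.

*Step 3: the contradiction.* Suppose that these games have beliefs with the required modes and equal expected payoffs. Let $b$ and $b'$ be the beliefs for $G$ and $G'$. If $l$ is not hidden in $G_k$, then the row with payoffs $e_l$ in $G$ still has those payoffs in $G_k$. So the belief for $G_k$ gives column $l$ probability $b_l$. Its mode is $k$, and hence $b_k>b_l$ for every lower original column $l$. Thus $b$ is strictly increasing in height on the original columns. The same holds for $b'$.

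Since $\sum_ke^{i\phi_k}=0$, summation by parts writes $S=\sum_kb_ke^{i\phi_k}$ as a positive combination of the sums of $e^{i\phi_k}$ over the $r$ highest columns, for $1\le r<m$. Each such set consists of consecutive angles whose midpoint is within $\pi/m$ of zero. Its sum is nonzero and points in the direction of that midpoint. So $S\ne0$ and $|\arg S|\le\pi/m$. The same holds for $S'=\sum_kb'_ke^{i(\phi_k-\gamma)}$.

Finally, the second and third rows give
$$S=\sum_kb'_ke^{i(\phi_k-\alpha)}=e^{i(\gamma-\alpha)}S'.$$
So $\alpha$ and $\gamma$ are within $2\pi/m$ of each other, contradicting the choice of $m$. Lemma 4.2 now applies. ∎

## 5 Interpreting the Boundary

Definition 2.2 asks only that beliefs have the right mode, and it asks this in every game. Both features affect what our results mean.

**Unsafe sets still have limits.** The beliefs constructed in Section 3 can be close to uniform. No finite set of potentials supports beliefs that always concentrate on the dominant action.

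**Proposition 5.1.** *For every $\Theta$, $n\ge2$, and $\zeta>0$, there are $n$ indistinguishable $n\times n^P$ games with a $\zeta$-dominant column, such that in game $r$ the best response to that column is row $r$, by a margin exceeding $\zeta$. In one of them, any given fusion model plays this best response with probability at most $1/n$.*

*Proof.* Choose $\tau_1,\dots,\tau_P$ so that every potential in $\Theta$ other than $y$ is some $x-\tau_py$. Index columns by $k\in\{0,\dots,n-1\}^P$, and put
$$V_{ik}=-\sum_pk_p,\qquad U^{(r)}_{ik}=-\sum_p\tau_pk_p+\mathbf 1\Big[i\equiv r+\sum_pk_p \pmod n\Big].$$
The matrix $U^{(r)}-\tau_pV$ depends on $k_p$ only through the indicator. Changing $r$ therefore just shifts $k_p$ cyclically, and the games are indistinguishable. Column $0$ is dominant, and row $r$ is the best response to it, both by a margin of $1$. Now multiply all payoffs by $2\zeta$. ∎

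**The definition gets its force from isolated pairs.** Without them, even an agent who never reads the opponent's payoffs can pass as strategic.

**Proposition 5.2.** *Some model that depends only on $U$ agrees with quantal best response to a dominance-responsive model on all games without an isolated pair. These include almost all $n\times m$ games with $m\ge n+2$.*

*Proof.* Apply Lemma 3.3 to $m$ copies of $U$, with $j_i=i$. The second alternative is impossible. As in Theorem 3.1, we obtain one vector of expected payoffs that is produced by beliefs with each of the $m$ modes. Output its softmax, and let the opponent's model pick the belief whose mode is the dominant column, if there is one. On games with an isolated pair, let the opponent play maxmax. Finally, if $m\ge n+2$, the row space of $\tilde U$ is a proper subspace of $\mathbf 1^\perp$, and for almost every $U$ it contains no $e_j-e_k$. ∎

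**Safety is a worst-case guarantee.** Three potentials already determine almost every game. To see this, scale their matrices so that $W_1+W_2+W_3=0$. Another game in the class gives permutation matrices with $W_1(Q_1-Q_3)+W_2(Q_2-Q_3)=0$. This is a nontrivial linear condition on the payoffs unless $Q_1=Q_2=Q_3$. A safe network can therefore still resemble a strategic model on a particular dataset.

## 6 Conclusions and Discussion

ElementaryNet has two structural restrictions beyond its potentials: the symmetry of its modules and the linearity of its output layer. Its existing guarantee uses only the second. We showed that the first is enough on its own for the four fixed potentials and for almost any three learned ones. It is not enough for almost any four, or for any five. A modeller who wants a flexible output layer can keep the fixed potentials and lose nothing in the formal guarantee, but cannot add to them.

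Three questions remain. First, our classification is complete for sets containing the own potential, but it leaves two families undecided without it: the slopes $\{0,s,s'\}$ with $ss'>0$, and four slopes with algebraic cross-ratio.

Second, our positive results cover every fusion network, while our negative results use aggregators that may be discontinuous. The negative results thus rule out a guarantee that holds for arbitrary modules and output layers. We do not claim that a finite ReLU network computes these strategic models.

Third, we ran no experiments. D'Eon et al. found that averaging the four fixed potentials predicted worse than using a single learned one. Theorem 4.1 makes it possible to test, without leaving the weakly non-strategic models, whether the fault lay with those potentials or with the average.

## Appendix A. Additional Proofs: Arithmetic Progressions are Safe

This appendix supplies the sufficiency claim of Theorem 4.3.

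**Theorem A.1.** *Let $d>0$ and $t\ne\pm d$. The own potential and the slopes $\{t-d,\ t,\ t+d\}$ form a safe set.*

*Proof.* Identify the outcome $(x,y)$ with $z=dx+i(y+tx)$, and put $\tau=t/d$. Then $y=\operatorname{Im}z-\tau\operatorname{Re}z$. Up to scale, the four potentials are $\operatorname{Re}(\theta z)$ for $\theta\in\{1,i,1+i,1-i\}$. Consider the game
$$Z=\begin{pmatrix}i&-1&-i&1\\ 1&i&-1&-i\end{pmatrix}$$
and its complex conjugate $\bar Z$. Multiplication by $i$ permutes the columns of $Z$, and each $\bar\theta/\theta$ is a power of $i$. Hence $\operatorname{Re}(\theta\bar Z)=\operatorname{Re}(\bar\theta Z)$ is a column permutation of $\operatorname{Re}(\theta Z)$, and the games are indistinguishable.

The heights are $(1,\tau,-1,-\tau)$ in $Z$ and $(-1,\tau,1,-\tau)$ in $\bar Z$. In both games, the second row pays the row player $(1,0,-1,0)/d$. If $|\tau|<1$, the highest columns are 1 and 3, respectively. Beliefs with these modes give the second row expected payoffs of opposite signs, so Lemma 4.2 applies.

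If $|\tau|>1$, we replace columns 2 and 4 by lower ones. Write $[a,a']$ for the column with entries $a,a'$. Call a signed multiset of columns *invisible* to a potential if its image under that potential cancels. Let $\Delta$ be the columns of $Z$ minus those of $\bar Z$, which is invisible to all four potentials. Columns 2 and 4 contribute
$$\Delta_\emptyset=[-1,i]+[1,-i]-[-1,-i]-[1,i].$$

All three slopes are now nonzero. For the $p$th slope, choose an outcome $\kappa_p$ that has potential zero and $y=-|\tau|$. For $J\subseteq\{1,2,3\}$, form $\Delta_J$ by adding $\sum_{p\in J}\kappa_p$ to the first entry of each column of $\Delta_\emptyset$. Define
$$\Delta'=\Delta-\sum_J(-1)^{|J|}\Delta_J .$$
Every $\Delta_J$ is invisible to the own potential. The alternating sum is invisible to the $p$th slope, because the terms $J$ and $J\cup\{p\}$ cancel for $p\notin J$. So $\Delta'$ is invisible to all four potentials, and its positive and negative parts are indistinguishable games.

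The term $J=\emptyset$ removes columns 2 and 4, while columns 1 and 3 remain. Each new column has height at most $0$ and pays the row player $0$ in the second row. The argument for $|\tau|<1$ therefore applies to the new games. ∎
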